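# Any Finite Collection of Domains Is a Single Mechanism Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-source domain adaptation and causal representation learning select a representation by asking that few mechanisms change, that the latent graph be sparse, or that some features be invariant. We determine which such requirements carry information when the model is nonparametric and the number of domains is finite. Our main theorem states that a smooth invertible encoder can exactly reproduce every proper marginal of any slightly noisy stochastic encoder, in all domains at once. Consequently, any finite collection of smooth positive distributions with $n\ge2$ latent dimensions is generated by a faithful model with $n-1$ edges in which only one mechanism changes. Minimizing the number of changing mechanisms, or of edges, therefore misses the truth whenever the truth has more, however many domains are observed. The encoder is defined off a single curve, and it is a global diffeomorphism under a nearly sharp tail condition. We deduce that a set of independence and invariance constraints can be refuted if and only if one of them involves all $n$ latent variables. We also show that a nearly Bayes-optimal compact representation can give the label arbitrary parents, children, and spouses, and that nonlinear invariant risk minimization generically rejects the causal predictor.

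## 1. Introduction

In multi-source domain adaptation, a learner sees labeled data from $M$ source domains and must predict in a target domain where only features are observed. The features do not determine the labels, so some principle must say what the domains have in common.

The most influential answer is that changes are few once the data are described by the right causal variables. This is known as the minimal change principle or the sparse mechanism shift hypothesis (Zhang et al., 2013; Schölkopf et al., 2021). When the causal variables are observed, counting changed mechanisms provably helps to recover their graph (Perry et al., 2022). When they are latent, one hopes that the same principle selects the representation as well.

With one domain no such hope is justified, because the Darmois construction turns any density into independent components (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Multiple domains are the standard remedy. Zhang et al. (2024) used them to identify the latent Markov network. Ng et al. (2025a) built on this result to recover subspaces for the label's parents, children, and spouses, and from them the target distribution. Both works minimize the number of edges in the *undirected* graph of a *fully invertible* representation. They leave open what can be learned from the causal content of the model: its DAG, its invariant mechanisms, and the structure of a compact representation.

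In this work, we give a Darmois construction for any finite number of domains. It has the following consequences.

- **One shift explains everything.** Any finite collection of domains has an exact, faithful explanation with $n-1$ edges and one changing mechanism (Theorem 2).
- **Testable constraints are characterized.** Independence and invariance constraints that each omit a variable can be met on all data, even jointly. A constraint involving every variable cannot (Theorem 3).
- **Compact representations can display any causal structure.** Dropping one coordinate makes the label's parents, children, and spouses arbitrary, at negligible cost in accuracy (Theorem 4). Class-conditional invariance determines target label frequencies only for targets in the linear span of the source classes (Theorem 5).

All of these follow from Theorem 1. A separate local argument (Theorem 6) answers negatively, for unrestricted smooth predictors, a question of Arjovsky et al. (2019) on nonlinear invariant risk minimization (IRM).

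## 2. Related Works

### 2.1. Domain Adaptation

Many methods seek features whose class-conditional distributions are invariant (Gong et al., 2016; Tachet des Combes et al., 2020), or whose optimal classifier is invariant (Arjovsky et al., 2019). Zhao et al. (2019) and Johansson et al. (2019) showed how marginal alignment can fail. Rosenfeld et al. (2021) and Kamath et al. (2021) exhibited models in which IRM fails. Our conclusions concern every data distribution, or every one satisfying a linear independence condition, and the constraints hold exactly.

### 2.2. Identification of Latent Variables

Multiple domains identify independent components (Hyvärinen et al., 2019), changing subspaces (Kong et al., 2022), and Markov networks (Zhang et al., 2024). The DAG has been recovered under further assumptions, such as perfect interventions (von Kügelgen et al., 2023), restricted noise models (Ng et al., 2025b), or paired samples (Cao et al., 2026). Ahuja et al. (2024) identify stable latent variables from marginal invariance under polynomial mixing. We show that some further assumption is unavoidable, both for DAG recovery and for marginal invariance. In a different setting, Sutter et al. (2025) showed that unrestricted alignment maps trivialize causal abstraction of neural networks.

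### 2.3. Purification and Measure-Preserving Maps

The closest mathematical results are the convexity theorem of Lyapunov (1940) and the purification theorem of Dvoretzky et al. (1951), which replace a randomized rule by a deterministic *measurable* one. Gutmann et al. (1991) match several marginals at once, also measurably. These results do not settle our question. A measurable encoder can pack all the data into one coordinate, which defeats even nonlinear ICA, although nonlinear ICA is identifiable with smooth invertible encoders. The issue is which constraints smoothness and invertibility protect. Our proof uses Lyapunov's theorem together with the classical idea of permuting small cubes by volume-preserving diffeomorphisms (Anosov & Katok, 1970; Brenier & Gangbo, 2003).

## 3. A Generative Model with Finitely Many Domains

We use the model of Ng et al. (2025a). The features are $X=g(Z)$, where $g:\mathbb R^n\to\mathbb R^d$ is a diffeomorphism onto its image. The latent variables $Z$, and the label $Y$ when present, follow a DAG whose mechanisms may change across domains. Throughout, $n\ge2$ and "smooth" means $C^\infty$. We identify the image of $g$ with $\mathbb R^n$.

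The data are then a **regular family** $P=(P_1,\dots,P_K)$, that is, finitely many distributions on $\mathbb R^n$ with smooth positive densities $p_k$. The index $k$ is a domain or a (domain, class) pair. We write $\bar P=\frac1K\sum_kP_k$.

An **encoder** is a diffeomorphism $h$ from an open set $\Omega\subseteq\mathbb R^n$ of full measure onto $\mathbb R^n$. The representation $\hat Z=h(X)$ has smooth positive densities. The decoder $g\circ h^{-1}$ is a diffeomorphism onto its image and reproduces every observed distribution exactly. The encoder is **global** if $\Omega=\mathbb R^n$, so that the true and learned decoders have the same image.

Following Blackwell (1953), a family $Q$ is a **garbling** of $P$ if $Q_k=\kappa P_k$ for a single Markov kernel $\kappa$, which we view as a stochastic encoder. It is a **strict garbling** if
$$Q_k=(1-\varepsilon)\,\kappa P_k+\varepsilon\bar Q\qquad(k=1,\dots,K)$$
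for some kernel $\kappa$ and some $\varepsilon\in(0,1)$.

The posterior over the index is $r_P=(p_k/\sum_jp_j)_{k\le K}$, with mean $o=(1/K,\dots,1/K)$ under $\bar P$. Let $\mathcal V$ be the convex hull of the limit points of $r_P(x)$ as $|x|\to\infty$. Interiors of sets of posteriors are taken in the affine hull $\mathcal A$ of $r_P(\mathbb R^n)$.

## 4. Identifiability Theory

### 4.1. Universality of Proper Marginals

**Theorem 1 (Universality).** *Let $P$ and $Q$ be regular families on $\mathbb R^n$, with $Q$ a strict garbling of $P$. There is an encoder $h$ such that, for every $k$, the distributions $h_*P_k$ and $Q_k$ have the same marginal on every proper subset of the coordinates.*

*The domain of $h$ omits only one curve. If the closure of $r_Q(\mathbb R^n)$ lies in the interior of $\mathcal V$, then $h$ can be taken global.*

The proof is in Appendix A. The hypothesis is nearly necessary. The distributions of any $n-1$ learned coordinates form a garbling of $P$. Conversely, every garbling on $\mathbb R^{n-1}$ with smooth positive densities is attained after moving it an arbitrarily small fraction toward its average. Thus determinism, smoothness, and invertibility impose essentially no restriction once one coordinate is ignored.

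**Remark 1 (Global encoders).** Suppose each $P_k$ dominates somewhere at infinity, meaning that $(r_P)_k\to1$ along some divergent sequence. Then $\mathcal V$ is the whole simplex. A strict garbling has $(r_Q)_k\ge\varepsilon/K$, so every encoder constructed in this paper can be taken global.

An example is any number of Gaussians with arbitrary means and distinct diagonal covariances of equal determinant. By the AM–GM inequality, $P_k$ dominates in the direction of its vector of standard deviations. For generic parameters and $K\ge2n+1$, these families also satisfy the sufficient change condition of nonlinear ICA.

Unless the data are linearly dependent, *every* sufficiently weak pattern of changes can be realized.

**Corollary 1.** *If $P_1,\dots,P_K$ are linearly independent, there is $\eta>0$ with the following property. Any $K$ smooth densities on $\mathbb R^{n-1}$ within a factor $1\pm\eta$ of a common smooth positive density are the densities of $\hat Z_{1:n-1}$ for some encoder.*

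### 4.2. Non-Identifiability of Changing Mechanisms and of the Latent DAG

The **star** is the DAG with edges $\hat Z_i\to\hat Z_n$ for $i<n$.

**Theorem 2 (A single mechanism shift).** *Let $P$ be any regular family.*

*(a) There is an encoder under which any $n-1$ coordinates are independent standard Gaussians in every domain.*

*(b) There is an encoder under which $\hat Z_1,\dots,\hat Z_{n-1}$ are independent standard Gaussians in every domain, and every domain is Markov and faithful to the star.*

*(c) If $o\in\operatorname{int}\mathcal V$, both encoders can be taken global. If $o\notin\mathcal V$, no global encoder has even one coordinate with an invariant distribution.*

The proof is in Appendix B. In (b), only the mechanism of $\hat Z_n$ can change. Hence, for every true model and every finite number of domains:

- If two or more true mechanisms change, every explanation with the fewest changing mechanisms is wrong.
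- If the true DAG has at least $n$ edges, no sparsest explanation is Markov equivalent to it.

Both statements remain true when explanations must be faithful. For $n\ge3$, the complete DAG and the star are not Markov equivalent, yet they generate the same observed families. So the moral graph of Zhang et al. (2024) cannot in general be upgraded to a Markov equivalence class by adding domains.

Part (c) explains the omitted curve. A global encoder can be obstructed by the tails of the densities, and deleting a null set always removes the obstruction.

### 4.3. Characterization of Testable Constraints

A **constraint** has one of the following forms, where $I,J,S$ are disjoint and $I,J$ are nonempty:

- $\hat Z_I$ and $\hat Z_J$ are independent given $\hat Z_S$ in every domain;
- the conditional distribution of $\hat Z_I$ given $\hat Z_S$ is the same in every domain.

It is **saturated** if the sets appearing in it cover all $n$ coordinates. A requirement is **vacuous** if every regular family has an encoder satisfying it.

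**Theorem 3 (Testable constraints).**

*(a) A set of constraints is vacuous if and only if it contains no saturated constraint.*

*(b) Let $\mathcal H$ be a DAG on $n$ nodes and $I$ a set of nodes. The requirement that all domains factorize according to $\mathcal H$, with invariant mechanisms outside $I$, is vacuous if and only if some node of $I$ has $n-1$ parents.*

The proof is in Appendix C. The theorem explains a pattern in the literature. Mutual independence, a missing edge of the Markov network, and an invariant block independent of the remaining variables are all saturated constraints. Marginal invariance of a block and independence among the parents of a collider are not.

## 5. Consequences for Domain Adaptation

Let $Y\in\{1,\dots,C\}$ with $C\ge2$, each class having positive probability in each source. Write $P_{u,c}$ for the distribution of $X$ given $Y=c$ in source $u$, and $P_\tau$ for its distribution in the target. We assume that these form a regular family. Theorems 4 and 5 use the following condition.

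**Assumption 1 (Diverse sources).** The $MC$ distributions $P_{u,c}$ are linearly independent.

### 5.1. The Label's Parents, Children, and Spouses

**Theorem 4 (Arbitrary Markov blankets).** *Suppose Assumption 1 holds. Let $m<n$ and $\varepsilon>0$. Let $\mathcal H$ be any DAG over $\hat Z_1,\dots,\hat Z_m,Y$ in which $Y$ has a neighbor. There is an encoder such that, in every source:*

*(a) $(\hat Z_{1:m},Y)$ factorizes according to $\mathcal H$, and every mechanism depends on each of its parents;*

*(b) the best accuracy attainable from $\hat Z_{1:m}$ is within $\varepsilon$ of that attainable from $X$.*

The proof is in Appendix D. This does not contradict Ng et al. (2025a), whose guarantees use the Markov network over all $n$ latent variables. It shows that such guarantees do not extend to representations that discard a dimension.

### 5.2. The Label Distribution in the Target Domain

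Call a probability vector $\pi$ **admissible** if some encoder reduces the problem to pure label shift with target frequencies $\pi$. That is, $\hat Z_{1:n-1}$ has linearly independent class-conditional distributions $T_1,\dots,T_C$ shared by all sources, and its target distribution is $\sum_c\pi_cT_c$.

**Theorem 5 (Invariance transfers only to the span).** *Suppose Assumption 1 holds. If $P_\tau=\sum_{u,c}a_{u,c}P_{u,c}$, the only possible admissible vector is $\pi_c=\sum_ua_{u,c}$. If $P_\tau$ is outside this linear span, every probability vector is admissible.*

The proof is in Appendix D. Outside the span, exact invariance, linear independence, and a perfect fit to the target do not by themselves restrict the target label frequencies at all.

### 5.3. Invariant Predictors

One might hope to exclude spurious invariant features by also minimizing source risk. Let $Y\in\{0,1\}$, and let $p_{u,c}$ be the smooth positive joint density of $(X,Y=c)$ in domain $u$, including the target. A smooth $f:\mathbb R^n\to(0,1)$ is **invariant** if $\mathbb E[Y\mid f(X)]=f(X)$ in every source. Under squared loss, this is the IRM constraint. Arjovsky et al. (2019) asked whether a generic "nonlinear general position" condition makes IRM succeed.

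**Theorem 6 (Generic failure of nonlinear IRM).** *Let $f$ be invariant. Suppose one level set of $f$ contains points $x_1,\dots,x_{2M+2}$ at which $\nabla f\neq0$ and for which the square matrix $(p_{u,c}(x_k))$ is invertible. For all small $a>0$ there is an invariant $f_a$ whose squared risk is lower by $a$ in every source and higher by $a$ in the target. Moreover, $f_a\to f$ in $C^\infty$ as $a\to0$.*

*If $Y$ has a child and its invariant mechanism $f=P(Y=1\mid Z_{\mathrm{pa}})$ is nonconstant, the hypothesis holds for an open dense set of that child's domain-specific mechanisms.*

The proof is in Appendix E. For every finite $M$, the causal predictor is therefore generically not even a local minimizer of IRM.

## 6. Conclusion

With finitely many domains, a smooth invertible encoder can imitate a noisy stochastic one on all proper marginals. As a result, mechanism counting, DAG sparsity, and feature invariance do not by themselves identify a nonparametric causal representation. Among independence and invariance constraints, only saturated ones can be refuted on their own.

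Our encoders may oscillate rapidly, and we do not bound their derivatives. The results therefore leave room for guarantees based on restricted decoders or mechanisms. Unsaturated constraints may also become informative when combined with saturated ones. Classifying such combinations, and deciding the boundary case $o\in\partial\mathcal V$, remain open.

## References

- Ahuja, Mansouri, Wang (2024). Multi-domain causal representation learning via weak distributional invariances. arXiv:2310.02854.
- Anosov, Katok (1970). New examples in smooth ergodic theory. *Trans. Moscow Math. Soc.*
- Arjovsky, Bottou, Gulrajani, Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Brenier, Gangbo (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE.*
- Cao, Hao, You, Guo, Li (2026). Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642.
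- Dvoretzky, Wald, Wolfowitz (1951). Relations among certain ranges of vector measures. *Pacific J. Math.*
- Gong et al. (2016). Domain adaptation with conditional transferable components. *ICML.*
- Greene, Shiohama (1979). Diffeomorphisms and volume-preserving embeddings of noncompact manifolds. *Trans. AMS.*
- Gutmann, Kemperman, Reeds, Shepp (1991). Existence of probability measures with given marginals. *Ann. Probab.*
- Hyvärinen, Pajunen (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks.*
- Hyvärinen, Sasaki, Turner (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS.*
- Johansson, Sontag, Ranganath (2019). Support and invertibility in domain-invariant representations. *AISTATS.*
- Kamath, Tangella, Sutherland, Srebro (2021). Does invariant risk minimization capture invariance? *AISTATS.*
- Kong et al. (2022). Partial disentanglement for domain adaptation. *ICML.*
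- Lauritzen (2024). Total variation convergence preserves conditional independence. *Statist. Probab. Lett.*
- Locatello et al. (2019). Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML.*
- Lyapunov (1940). Sur les fonctions-vecteurs complètement additives. *Izv. Akad. Nauk SSSR.*
- Ng, Li, Li, Zheng, Chen, Zhang (2025a). A general representation-based approach to multi-source domain adaptation. *ICML*; arXiv:2604.23790.
- Ng, Xie, Dong, Spirtes, Zhang (2025b). Causal representation learning from general environments under nonparametric mixing. *AISTATS*; arXiv:2604.23800.
- Perry, von Kügelgen, Schölkopf (2022). Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS.*
- Rosenfeld, Ravikumar, Risteski (2021). The risks of invariant risk minimization. *ICLR.*
- Schölkopf et al. (2021). Toward causal representation learning. *Proc. IEEE.*
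- Sutter, Minder, Hofmann, Pimentel (2025). The non-linear representation dilemma. *NeurIPS.*
- Tachet des Combes, Zhao, Wang, Gordon (2020). Domain adaptation with conditional distribution matching and generalized label shift. *NeurIPS.*
- von Kügelgen et al. (2023). Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS.*
- Zhang, Schölkopf, Muandet, Wang (2013). Domain adaptation under target and conditional shift. *ICML.*
- Zhang, Xie, Ng, Zheng (2024). Causal representation learning from multiple distributions: a general setting. *ICML.*
- Zhao, Tachet des Combes, Zhang, Gordon (2019). On learning invariant representations for domain adaptation. *ICML.*

# Supplementary Material

## A. Proof of Theorem 1

We derive the theorem from two propositions. Proposition 1 converts strict garbling into a finite description. Proposition 2 builds the diffeomorphism on an increasing sequence of balls, using Lemmas 1–3. At each stage we match the marginals approximately and reserve some distant mass to absorb the error.

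We use two published results.

**(L)** (Lyapunov, 1940; Dvoretzky et al., 1951.) Let $\mu$ be a finite nonatomic measure and $r$ an integrable $\mathbb R^K$-valued function. If $a_1,\dots,a_J\ge0$ are measurable and sum to one, there is a measurable partition $(S_j)$ with $\int_{S_j}r\,d\mu=\int a_jr\,d\mu$ for all $j$.

**(GS)** (Greene & Shiohama, 1979.) Any two probability measures on $\mathbb R^n$ with smooth positive densities are related by a diffeomorphism of $\mathbb R^n$.

Write $r=r_P$, $q=r_Q$, and $\mu=\bar Q$, and let $\omega$ be the density of $\mu$. Let $L$ be the linear span of $r(\mathbb R^n)$, so that $\mathcal A$ consists of the vectors of $L$ with coordinate sum one. Put
$$s(S)=\int_Sr\,d\bar P\in L.$$
The coordinates of $s(S)$ sum to $\bar P(S)$.

**Definition.** A measurable set $S$ **supplies** a function $\rho$ on an open set $U$ if $S$ has a finite measurable partition $(S_j)$ such that the vectors $s(S_j)$ span $L$ and
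$$\rho=\sum_j\beta_j\,s(S_j)\quad\text{on }U.$$
Here each $\beta_j:U\to(0,\infty)$ is continuous, bounded, and bounded away from zero, with $\int_U\beta_j\,d\mu=1$. In particular, $s(S)=\int_U\rho\,d\mu$.

**Proposition 1.** *If $Q$ is a strict garbling of $P$, then the closure of $q(\mathbb R^n)$ lies in the interior of $\operatorname{conv}r(\mathbb R^n)$, and $\mathbb R^n$ supplies $q$ on $\mathbb R^n$.*

**Proposition 2.** *Suppose that $\bar P=\mu$, that $\mathbb R^n$ supplies $q$ on $\mathbb R^n$, and that the closure of $q(\mathbb R^n)$ lies in $\operatorname{int}\mathcal V$. There is a $\mu$-preserving diffeomorphism $G$ of $\mathbb R^n$ such that*
$$\int\xi\,(r\circ G)\,d\mu=\int\xi\,q\,d\mu$$
*for every bounded measurable $\xi$ that depends on at most $n-1$ coordinates.*

**Proof of Theorem 1.** Suppose first that the tail condition holds. By (GS), choose a diffeomorphism $\Phi$ with $\Phi_*\mu=\bar P$. By Proposition 1, Proposition 2 applies to the family $\Phi^{-1}_*P_k$, whose posterior is $r\circ\Phi$. Set $h=G^{-1}\circ\Phi^{-1}$. With respect to $\mu$, the density of $h_*P_k$ is $K(r\circ\Phi\circ G)_k$ and that of $Q_k$ is $Kq_k$. Hence their proper marginals agree.

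In general, Proposition 1 and compactness give finitely many points $x_j$ such that the closure of $q(\mathbb R^n)$ lies in the interior of $\operatorname{conv}\{r(x_j)\}$. Since $n\ge2$, some diffeomorphism of $\mathbb R^n$ carries a closed half-line onto a curve through all the $x_j$. Let $\Omega$ be the complement of this curve.

In polar coordinates, the complement of a closed half-line is $(0,\infty)\times(S^{n-1}\setminus\{\text{point}\})$, so $\Omega$ is diffeomorphic to $\mathbb R^n$. Under this identification each $r(x_j)$ is a limit point at infinity, and $\mathcal A$ is unchanged. The first case now applies to $\Omega$. ∎

### A.1. Proof of Proposition 1

Averaging the definition of strict garbling gives $\kappa\bar P=\mu$. Write $q=(1-\varepsilon)q'+\varepsilon o$. Then $q'$ is continuous, and for bounded measurable $b$,
$$\int b\,q'\,d\mu=\int(\kappa b)\,r\,d\bar P.\tag{1}$$
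Letting $b$ concentrate at a point shows that $q'$ takes values in the closure of $\operatorname{conv}r(\mathbb R^n)$. The mean $o$ is interior to this convex set, because an affine function that is nonnegative on $r(\mathbb R^n)$ and has mean zero vanishes on it. The first claim follows.

Fix a finite partition $(F_i)$ of $\mathbb R^n$ whose vectors $s(F_i)$ span $L$. Given $\eta\in(0,1)$, choose a finite continuous partition of unity $(b_j)$, with each $b_j\not\equiv0$, such that $q'$ oscillates by at most $\eta$ on each set $\{b_j>0\}$. One obtains it by pulling back a partition of unity on the simplex.

Put $m_j=\int b_j\,d\mu$ and $t_j=\int b_jq'\,d\mu$. Then $\sum_j(b_j/m_j)t_j$ is uniformly within $\eta$ of $q'$, and $\sum_jt_j=o$.

The functions $(1-\varepsilon)\kappa b_j$ and $\varepsilon1_{F_i}$ sum to one. By (L) and (1), there is a partition of $\mathbb R^n$ whose pieces have vectors $(1-\varepsilon)t_j$ and $\varepsilon s(F_i)$. Give these pieces the weights $(1-\eta)b_j/m_j+\eta$ and $1$, respectively. Then $q$ minus the weighted sum is a continuous $L$-valued function $e=O(\eta)$ with integral zero.

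Let $R$ be a linear right inverse of $(\beta_i)\mapsto\sum_i\beta_i\,\varepsilon s(F_i)$. It does not depend on $\eta$. Adding $Re$ to the second group of weights removes the error, and these weights remain at least $1/2$ for small $\eta$. ∎

### A.2. Three Lemmas

From now on $\bar P=\mu$. An **axis line** is a line parallel to a coordinate axis. For an open set $U$, let $\Gamma(U)$ be the group of $\mu$-preserving diffeomorphisms of $\mathbb R^n$ that equal the identity outside a compact subset of $U$. Let $B_m$ be the closed ball of radius $m$ about the origin, with $B_0=\varnothing$.

**Lemma 1 (Stability).** *If $S$ supplies $\rho$ on $U$, there is $\delta>0$ with the following property. Let $U'\subseteq U$ be open, $\rho':U'\to L$ continuous, and $S'$ measurable. If*
$$\mu(U\setminus U')<\delta,\quad\mu(S\triangle S')<\delta,\quad\sup_{U'}|\rho'-\rho|<\delta,\quad s(S')=\int_{U'}\rho'\,d\mu,$$
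*then $S'$ supplies $\rho'$ on $U'$.*

*Proof.* Put $S'_j=S_j\cap S'$ for $j\ge2$, and let $S_1'$ be the rest of $S'$. Then $s(S_j')=s(S_j)+O(\delta)$. For small $\delta$, the map $\beta\mapsto\sum_j\beta_js(S_j')$ is onto $L$ and has a uniformly bounded right inverse $R$.

Let $\tilde\beta_j=\beta_j/\int_{U'}\beta_j\,d\mu$. The function $e=\rho'-\sum_j\tilde\beta_js(S_j')$ is continuous, is $O(\delta)$, and has integral zero on $U'$. The weights $\tilde\beta+Re$ have all the required properties. ∎

**Lemma 2 (Rearrangement).** *Let $U$ be open and connected. Let $E_1,\dots,E_J$ be disjoint compact subsets of $U$, and $O_1,\dots,O_J$ disjoint open subsets of $U$, with $\mu(E_j)<\mu(O_j)$. For every $\delta>0$ there is $\varphi\in\Gamma(U)$ such that*
$$\bigcup_j\{x\in E_j:\varphi(x)\notin O_j\}$$
*meets every axis line in length at most $\delta$.*

*Consequently, if $T,S\subseteq U$ have equal measure, then $\mu(\varphi(T)\triangle S)$ can be made arbitrarily small with $\varphi\in\Gamma(U)$.*

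*Proof.* Choose compact sets $C_j\subseteq O_j$ with $\mu(C_j)>\mu(E_j)$. Choose a connected compact set $F\subseteq U$ containing all $E_j$ and $C_j$, and a compact box $D\supseteq F$.

*Coordinates.* The map
$$\psi(x)=\Big(\int_0^{x_1}\omega(t,x_2,\dots,x_n)\,dt,\;x_2,\dots,x_n\Big)$$
is a diffeomorphism onto an open set and carries $\mu$ to Lebesgue measure. If $\theta_1>0$ is small and $\theta_2,\dots,\theta_n$ are near $1$, all first partial derivatives of $\theta\cdot\psi$ are positive on $D$. Such vectors $\theta$ include a basis. We thus obtain coordinates $y$ in which $\mu$ is a constant multiple of Lebesgue measure, with $\partial y_j/\partial x_i>0$ on $D$ for all $i,j$.

*Cells.* Take the grid of closed cubes of side $a\le1$ in these coordinates. For small $a$:

- the cells meeting $F$ lie in $U$;
- no cell meets two of the sets $E_j$;
- the cells meeting $C_j$ lie in $O_j$ and outnumber those meeting $E_j$.

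So some permutation of the cells meeting $F$ sends every cell meeting $E_j$ into $O_j$. These cells are connected through shared faces, since $F$ is connected and the cells containing any one point are connected in this way. The permutation is therefore a product of transpositions of cells sharing a face.

*Transpositions.* For $\gamma\in(0,1)$, the **core** of a cell is the concentric closed cube of side $(1-\gamma)a$. Rescale two adjacent cells affinely so that their union is $[-1,1]^n$ and their common face is $\{y_1=0\}$. For a large integer $b$, the function $H=(y_1^{2b}+y_2^{2b})^{1/b}$ satisfies $0<H<1$ on both cores.

Since $H$ is homogeneous of degree two, all orbits of its Hamiltonian flow in the punctured $(y_1,y_2)$-plane have the same period $t_H$. Since $H$ is even, the flow at time $t_H/2$ is $(y_1,y_2)\mapsto-(y_1,y_2)$.

Run this flow for time $\chi(H,y_3,\dots,y_n)\,t_H/2$, where $\chi$ is smooth, has compact support in $(0,1)\times(-1,1)^{n-2}$, and equals one on the cores. In each plane the resulting map is the time-one Hamiltonian flow of a function of $H$, so it preserves volume. It exchanges the two cores and is supported in the interior of the double cell. Composing such maps gives $\varphi\in\Gamma(U)$ that realizes the permutation on the cores.

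*Exceptional set.* If $x\in E_j$ and $\varphi(x)\notin O_j$, then $x$ lies in no core. Hence some $y_i(x)$ is within $\gamma a/2$ of $a\mathbb Z$. Along an axis line in $D$, each $y_i$ has bounded range and derivative bounded below. These points therefore have total length $O(\gamma)$, uniformly in the line and in $a$. Take $\gamma$ small.

For the last assertion, approximate $T$ from inside by a compact set and $S$ from outside by an open set. Then apply the first assertion and Fubini's theorem. ∎

**Lemma 3 (Approximation on a shell).** *Let $N=\operatorname{int}B_{m'}\setminus B_m$ with $m<m'$, and let $G$ be a $\mu$-preserving diffeomorphism. Suppose $G(N)$ supplies $\rho:N\to\mathcal A$. For every $\delta>0$ there is $\varphi\in\Gamma(N)$ such that, for every axis line $\ell$,*
$$\Big|\int_{\ell\cap N}(r\circ G\circ\varphi-\rho)\,\omega\Big|\le\delta.$$

*Proof.* Replacing $r$ by $r\circ G$, we may assume that $G$ is the identity. Refine the supplying partition so that $r$ oscillates by at most $\delta$ on each piece. Subpieces inherit their weights, and null pieces are discarded.

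For the resulting pieces $S_1,\dots,S_J$, put $v_j=s(S_j)/\mu(S_j)$ and $\lambda_j=\mu(S_j)\beta_j$. Then
$$\rho=\sum_j\lambda_jv_j,\qquad\sum_j\lambda_j=1,\qquad\int_N\lambda_j\,d\mu=\mu(S_j).$$
The middle identity follows by summing coordinates.

Choose a compact concentric shell $F\subseteq N$ (a ball if $m=0$) with $\int_{\ell\cap(N\setminus F)}\omega\le\delta$ for all $\ell$. Let $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $\Lambda_0=0$. For $0<2\gamma<\min_j\inf\lambda_j$, define the disjoint compact sets
$$E_j=\big\{x\in F:\ \Lambda_{j-1}(x)+\gamma\le\operatorname{frac}\big(b(x_1+\dots+x_n)\big)\le\Lambda_j(x)-\gamma\big\}.$$
Every axis line meets $F$ in at most two intervals, and the $\lambda_j$ and $\omega$ are uniformly continuous on $F$. Hence, uniformly in $\ell$,
$$\int_{\ell\cap E_j}\omega\longrightarrow\int_{\ell\cap F}(\lambda_j-2\gamma)\,\omega\qquad(b\to\infty).$$
Taking $\gamma$ small and then $b$ large, we get $\mu(E_j)<\mu(S_j)$ and
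$$\sum_j\Big|\int_{\ell\cap E_j}\omega-\int_{\ell\cap N}\lambda_j\,\omega\Big|\le3\delta\quad\text{for all }\ell.\tag{2}$$

Choose compact subsets of the $S_j$ with measure greater than $\mu(E_j)$. They have disjoint open neighborhoods $O_j\subseteq N$ on which $|r-v_j|<2\delta$. Apply Lemma 2.

On each set $\ell\cap N$, outside a subset of weighted length $O(\delta)$, every point $x$ lies in some $E_j$ and satisfies $|r(\varphi(x))-v_j|<2\delta$. Together with (2), this bounds the error by $O(\delta)$, with a constant depending only on $m'$ and $\omega$. Rescaling $\delta$ finishes the proof. ∎

### A.3. Proof of Proposition 2

A **state** is a triple $(G,m,\rho)$, where $G$ is a $\mu$-preserving diffeomorphism and $m\ge0$ is an integer. With $U=\mathbb R^n\setminus B_m$, we require:

1. $\rho$ is continuous on $U$, with values in a compact subset of $\operatorname{int}\mathcal V$.
2. $G(U)$ supplies $\rho$ on $U$.
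3. If $f$ equals $r\circ G$ on $B_m$ and $\rho$ on $U$, then $(f-q)\omega$ has compact support and integrates to zero along every axis line.

By hypothesis, $(\mathrm{id},0,q)$ is a state.

**Claim.** *Given a state and a compact set $D$, there is a state $(G',m',\rho')$ with $m'>m$, $G'=G$ on $B_m$, and $G'(B_{m'})\supseteq D$.*

*Step 1: reserve distant mass.* Choose $m_1>m$ with $G(B_{m_1})\supseteq D$. By property 1, the closure of the range of $\rho$ is interior to the convex hull of finitely many limit points of $r$. This survives small perturbations of those points in $\mathcal A$. So there are disjoint balls $R_j$ outside $G(B_{m_1})$ whose averages $v_j=s(R_j)/\mu(R_j)$ have the same property. In particular, the $v_j$ span $L$.

Each interior point of $\operatorname{conv}\{v_j\}$ has strictly positive barycentric weights, and these extend affinely to a neighborhood. A partition of unity therefore gives $\rho=\sum_j\gamma_jv_j$, where the $\gamma_j$ are continuous, positive, bounded away from zero, and sum to one.

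For $m'>m_1$, put
$$U'=\mathbb R^n\setminus B_{m'},\qquad N=\operatorname{int}B_{m'}\setminus B_m,\qquad a_j=\int_{U'}\gamma_j\,d\mu.$$
For large $m'$ we have $a_j<\mu(R_j)$, so (L) gives $S_j\subseteq R_j$ with $s(S_j)=a_jv_j$. The set $S=\bigcup_jS_j$ has measure $\mu(U')$. With weights $\gamma_j/a_j$,
$$S\text{ supplies }\rho\text{ on }U'.\tag{3}$$
Also $s(G(U)\setminus S)=\int_N\rho\,d\mu$. By Lemma 1, for large $m'$,
$$G(U)\setminus S\text{ supplies }\rho\text{ on }N.\tag{4}$$
Fix such an $m'$. Constants below may depend on these choices, but not on the small parameter $\delta$.

*Step 2: place the reserve outside the new ball.* The set $\mathbb R^n\setminus B_{m_1}$ is connected, and it contains both $U'$ and $G^{-1}(S)$. By Lemma 2 there is $\varphi_1\in\Gamma(\mathbb R^n\setminus B_{m_1})$ such that $G_1=G\circ\varphi_1$ satisfies
$$\mu(G_1(U')\triangle S)<\delta.\tag{5}$$
Since $G_1(U)=G(U)$, the set $G_1(N)$ differs from $G(U)\setminus S$ by measure less than $\delta$. The vector
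$$c=\frac{s(G_1(N))-\int_N\rho\,d\mu}{\mu(N)}$$
lies in $L$, is $O(\delta)$, and has coordinate sum zero. By (4) and Lemma 1, $G_1(N)$ supplies $\rho+c$ on $N$.

*Step 3: fill the shell.* Lemma 3 gives $\varphi_2\in\Gamma(N)$ such that, with $G'=G_1\circ\varphi_2$, the function
$$e=(r\circ G'-\rho)\,\omega\,1_N$$
has integral $O(\delta)$ along every axis line. The supports of $\varphi_1$ and $\varphi_2$ ensure that
$$G'=G\text{ on }B_m,\qquad G'(B_{m'})\supseteq G(B_{m_1})\supseteq D,\qquad G'(U')=G_1(U').$$

*Step 4: pass the error outward.* Let $\nu$ be a continuous probability density supported in $(m',m'+1)$. Define commuting projections by $(T_iw)(x)=\nu(x_i)\int w\,dx_i$, and set
$$\tilde e=e-\prod_{i=1}^n(\mathrm{Id}-T_i)\,e.$$
The product term integrates to zero along every axis line, so $\tilde e$ and $e$ have the same line integrals.

Expanding the product writes $\tilde e$ as a signed sum of terms $T_{i_1}\cdots T_{i_t}e$ with $t\ge1$. Each term is $O(\delta)$, vanishes on $B_{m'}$, and is supported in a fixed box. Its values lie in $L$ and have coordinate sum zero. Each term is also continuous, by dominated convergence: $e$ is bounded, compactly supported, and continuous off $\partial N$, and every line meets $\partial N$ in at most four points.

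Put $\rho'=\rho-\tilde e/\omega$ on $U'$. Property 1 holds for small $\delta$. The new function $f'$ satisfies $(f'-f)\omega=e-\tilde e$ off $\partial N$, which gives property 3.

Integrating property 3 yields $\int f'\,d\mu=\int q\,d\mu=s(\mathbb R^n)$. Therefore $\int_{U'}\rho'\,d\mu=s(G'(U'))$. By (3), (5), and Lemma 1, property 2 holds for small $\delta$. This proves the claim.

*The limit.* Apply the claim successively with $D=B_1,B_2,\dots$, obtaining states $(G_t,m_t,\rho_t)$. Let $G$ equal $G_t$ on $B_{m_t}$. These definitions agree, so $G$ is an injective local diffeomorphism that preserves $\mu$. It is onto because $G(B_{m_t})\supseteq B_t$.

By property 3 and Fubini's theorem, $\int\xi f_t\,d\mu=\int\xi q\,d\mu$ whenever $\xi$ omits a coordinate. The $f_t$ take values in the simplex and converge pointwise to $r\circ G$. Dominated convergence completes the proof. ∎

## B. Proof of Theorem 2

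**(a)** The constant family $Q_k=\mathcal N(0,I_n)$ is a strict garbling of $P$, with $r_Q\equiv o$. Apply Theorem 1.

**(b)** Start from (a), and let $\hat p_k$ be the latent densities. They factorize according to the star. In the star, $i$ and $j$ are d-connected given $S$ exactly when $n\in\{i,j\}\cup S$. It suffices to destroy each such independence in each domain, since an independence between sets implies those between their elements.

Suppose one of them holds in domain $k$. Let $f(z)=\prod_lf_l(z_l)$, where each $f_l$ is nonzero, smooth, and compactly supported. Take $\int f_l=0$ for $l\in\{i,j,n\}$ and $\int f_l=1$ otherwise.

For small $a\ne0$, the function $\hat p_k+af$ is a positive density. Its marginals on $\{i\}\cup S$, $\{j\}\cup S$, and $S$ are those of $\hat p_k$, while its marginal on $\{i,j\}\cup S$ is different. So the independence fails for it.

Write $z=(w,z_n)$, and define $z_n'$ by
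$$\int_{z_n}^{z_n'}\hat p_k(w,t)\,dt+a\int_{-\infty}^{z_n'}f(w,t)\,dt=0.$$
The map $(w,z_n)\mapsto(w,z_n')$ is a diffeomorphism carrying $\hat p_k$ to $\hat p_k+af$. It fixes $w$, equals the identity outside a fixed box, and tends to the identity in $C^1$ as $a\to0$. Composing the encoder with it therefore moves every domain arbitrarily little in total variation.

Conditional independence is closed under total variation limits (Lauritzen, 2024): the identity $p_{ijS}\,p_S=p_{iS}\,p_{jS}$ passes to almost everywhere convergent subsequences. Hence independences that already failed still fail for small $a$. Finitely many repetitions give faithfulness.

**(c)** The first assertion follows from Theorem 1, since the modifications in (b) are global.

Suppose $o\notin\mathcal V$. The set $\mathcal V$ is compact and convex, and its points have coordinate sum one. By separation, there is $a\in\mathbb R^K$ with $\sum_ka_k=0$ and $a\cdot v<0$ on $\mathcal V$. Thus $\sum_ka_kp_k<0$ outside some ball $B$.

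For a global encoder, the set $O=\{h_i>\max_Bh_i\}$ is nonempty, open, and disjoint from $B$. Hence $\sum_ka_kP_k(O)<0$, whereas invariance of $h_i(X)$ would make this sum zero. ∎

## C. Proof of Theorem 3

The encoder of Theorem 2(a) satisfies all unsaturated constraints at once. If a node of $I$ has $n-1$ parents, the same encoder satisfies the requirement in (b), since the remaining variables are independent and invariant.

For the converses, let $p_0$ be the standard Gaussian density. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on the unit ball. Consider the regular family consisting of $p_0$ and
$$p_\alpha\propto p_0\exp(\chi(x)\,x^\alpha),\qquad1\le|\alpha|\le n.$$
Suppose an encoder $h$ satisfies a saturated constraint, or satisfies the requirement in (b) when no node of $I$ has $n-1$ parents. In each case, $\log(p_\alpha/p_0)\circ h^{-1}$ is almost everywhere a sum of functions that each omit a coordinate. Its $n$-fold mixed differences vanish almost everywhere, hence everywhere by continuity. So it is annihilated by $\partial_1\cdots\partial_n$.

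Choose $x_0$ in the open unit ball and in the domain of $h$. The linear functional
$$F\longmapsto\partial_1\cdots\partial_n(F\circ h^{-1})(h(x_0))$$
then vanishes on all polynomials of degree at most $n$. It depends only on the degree-$n$ Taylor polynomial of $F$ at $x_0$, so it is zero. But it equals one at $F=h_1\cdots h_n$, a contradiction. ∎

## D. Proofs of Corollary 1 and Theorems 4 and 5

**Lemma 4.** *Let the $P_k$ be linearly independent, and let $Q$ be a strict garbling with parameter $\varepsilon$. There is $\eta>0$, depending only on $P$ and $\varepsilon$, such that every family of probability measures $Q'$ with $|Q'_k-Q_k|\le\eta\bar Q$ is a strict garbling.*

*Proof.* By linear independence, there are bounded functions $\psi_k$ with $\int\psi_k\,dP_j=\delta_{jk}$. Define $\kappa'$ by
$$(1-\tfrac\varepsilon2)\,\kappa'(x,\cdot)=(1-\varepsilon)\,\kappa(x,\cdot)+\varepsilon\bar Q-\tfrac\varepsilon2\bar Q'+\sum_k\psi_k(x)(Q_k'-Q_k).$$
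Each $\kappa'(x,\cdot)$ has mass one and is nonnegative for small $\eta$. Integrating against $P_k$ gives $Q'_k=(1-\frac\varepsilon2)\kappa'P_k+\frac\varepsilon2\bar Q'$. ∎

### D.1. Proof of Corollary 1

Append an independent standard Gaussian coordinate. Apply Lemma 4 to the constant family given by the common density, with $\varepsilon=1/2$, and then apply Theorem 1. ∎

### D.2. Proof of Theorem 4

Relabel so that $\hat Z_1$ is a neighbor of $Y$. Encode the $M$ Bayes predictions at $x$ by one integer $J(x)$. Let $\kappa(x,\cdot)=\mathcal N(J(x),\sigma^2)$, and set
$$T_{u,c}=(1-\sigma)\kappa P_{u,c}+\sigma\kappa\bar P,\qquad Q_{u,c}=T_{u,c}\otimes\mathcal N(0,I_{n-1}).$$
The family $Q$ is regular and is a strict garbling. For small $\sigma$, rounding the first coordinate and decoding it gives accuracy within $\varepsilon/2$ of optimal in every source.

Combine $Q_{u,c}$ with the observed class frequencies. The resulting distribution of $(\hat Z_{1:m},Y)$ factorizes according to $\mathcal H$, because its only dependence is between the adjacent nodes $\hat Z_1$ and $Y$. The mechanism of $Y$ is bounded away from zero, since $\sigma\bar T\le T_{u,c}\le MC\,\bar T$.

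Multiply the mechanism of each variable $v$ by
$$\exp\Big(a\sum_{w\in\mathrm{pa}(v)}\arctan(v)\arctan(w)\Big)$$
and renormalize. Then add a constant vector of sum zero and size $O(a)$ to the mechanism of $Y$ to restore the class frequencies. This is possible because the distribution of the parents of $Y$ does not depend on that mechanism.

For small $a$, all mechanisms remain smooth and positive and change by a factor $1+O(a)$. Before the final additive step, each edge contributes a log odds ratio that is affine in $a$ with nonzero slope. The additive step does not affect dependence on parents. So for all small $a\neq0$, every mechanism depends on each of its parents.

The new class-conditional distributions differ from $Q_{u,c}$ by at most $O(a)\bar Q$. Lemma 4 and Theorem 1 realize their marginals on the first $m<n$ coordinates. The accuracy changes by $O(a)$. ∎

### D.3. Proof of Theorem 5

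If $P_\tau=\sum a_{u,c}P_{u,c}$, pushing forward gives $\sum_c\pi_cT_c=\sum_c(\sum_ua_{u,c})T_c$. Linear independence of the $T_c$ determines $\pi$.

Otherwise, the $MC+1$ observed distributions are linearly independent. Let $\eta$ be given by Corollary 1. Choose linearly independent smooth densities $T_c$ within a factor $1\pm\eta$ of the standard Gaussian. Every mixture $\sum_c\pi_cT_c$ satisfies the same bound. Apply the corollary, assigning $T_c$ to each $P_{u,c}$ and the mixture to $P_\tau$. ∎

## E. Proof of Theorem 6

Let $t_0$ be the common value of $f$ at the points $x_k$. Choose disjoint charts $(t,y)$ around these points, with $t=f$ and $x_k=(t_0,0)$. Let $p^k(t,y)\in\mathbb R^{2M+2}$ be the vector of joint densities in chart $k$.

Choose a smooth bump $\zeta(y)\ge0$ concentrated near zero. By hypothesis, the vectors $\int\zeta(y)p^k(t,y)\,dy$ form a basis for all $t$ in an interval $I$ around $t_0$.

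Take $\alpha\in C_c^\infty(I)$ with $\int\alpha=1/2$. Define $D(t)\in\mathbb R^{2M+2}$, for sources $u$ and the target $\tau$, by
$$D_{u,1}=t\alpha'-\alpha,\qquad D_{u,0}=(1-t)\alpha'+\alpha,\qquad D_{\tau,1}=0,\qquad D_{\tau,0}=\alpha'.$$
For small $a$, the implicit function theorem gives smooth functions $d_k(t,a)$ solving
$$\sum_k\int\!\!\int_t^{t+d_k\zeta(y)}p^k(s,y)\,ds\,dy=aD(t).$$
They vanish when $a=0$ or $t\notin\operatorname{supp}\alpha$.

Let $\Theta_a(t,y)=(t+d_k(t,a)\zeta(y),y)$ in chart $k$, and let $\Theta_a$ be the identity elsewhere. For small $a$ it is a diffeomorphism, and it tends to the identity in $C^\infty$. Put $f_a=f\circ\Theta_a^{-1}$. Since $\{f_a\le t\}=\Theta_a(\{f\le t\})$, in every domain
$$P^{(u)}(f_a\le t,\,Y=c)=P^{(u)}(f\le t,\,Y=c)+aD_{u,c}(t).$$

In a source, $D_{u,1}'=t\alpha''$ and $D_{u,0}'=(1-t)\alpha''$. The signed mass added at prediction $t$ is thus split between the labels in proportions $t$ and $1-t$, so $f_a$ is invariant. The source risk changes by
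$$a\int t(1-t)\,\alpha''\,dt=-a,$$
and the target risk changes by $a\int t^2\alpha''\,dt=a$.

For the last assertion, work in the true latent coordinates. Take a point where $\nabla f\ne0$, and obtain $x_1,\dots,x_{2M+2}$ by varying only the coordinate of the child. This changes neither $f$ nor $\nabla f$.

Each entry $p_{u,c}(x_k)$ is a value of the child's mechanism times a positive factor that does not involve this mechanism. Distinct triples $(u,c,k)$ use distinct mechanism values. These values can be perturbed independently by smooth bumps whose integral in the child's coordinate is zero. The determinant is a nonzero polynomial in them, so it is nonzero on an open dense set. ∎
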